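# A SHORT PROOF OF THE FIRST ORDER ERROR ESTIMATE FOR SEMILINEAR NEUMANN BOUNDARY CONTROL ON POLYGONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider box constrained Neumann control of a monotone semilinear elliptic equation on a polygon, with a cost integrand that is uniformly convex in the control. States are discretized by linear elements and controls by piecewise constants, on quasi-uniform meshes. We give a short proof of the $O(h)$ estimate in $L^2$, due to Casas, Mateos and Tröltzsch, for local solutions satisfying the second order sufficient conditions. One compactness argument yields the existence of nearby discrete local solutions, their convergence and the rate. The derivative of the cost integrand with respect to the state is assumed to be square integrable. This is implicit in the original proof, and an example shows that no smaller exponent suffices on the boundary.

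**Key words.** Neumann control, semilinear elliptic equation, finite elements, second order conditions, error estimates

**AMS subject classifications.** 49K20, 49M25, 65N15, 65N30

## 1. Introduction

This paper returns to the main theorem of Casas, Mateos and Tröltzsch [7, Theorem 4.9] on boundary control of semilinear elliptic equations in a convex polygon. Let $\bar u$ be a local solution satisfying the second order sufficient conditions, and let $\bar u_h$ be piecewise constant discrete local solutions converging uniformly to $\bar u$. The theorem states that
$$\|\bar u-\bar u_h\|_{L^2(\Gamma)}\le Ch .$$

The proof in [7] has several stages. It uses the $C^2$ property of the reduced cost $J$, quadratic growth at $\bar u$, and $W^{2,p}$ regularity of the state and adjoint state. Finite element estimates for the nonlinear equation and its adjoint are taken from [5], and convergence of the discrete solutions is deduced. The rate then follows from coercivity of $J''(\bar u)$ on an enlarged critical cone, a bound for $J_h'-J'$, and a specially weighted interpolant.

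We replace these stages by one statement about the discrete cost $J_h$. If $\Pi_h\bar u$ denotes the edgewise mean of $\bar u$, there is an $\varepsilon>0$ such that every admissible discrete control $u$ satisfies
$$h/\varepsilon\le\|u-\Pi_h\bar u\|_{L^2(\Gamma)}\le\varepsilon\quad\Longrightarrow\quad J_h'(u)(u-\Pi_h\bar u)>0 .$$
This annulus contains no discrete local solution, which gives the rate. It does not contain the minimizer of $J_h$ over the outer ball either, which gives existence. The proof never introduces a discrete adjoint state, or the exact state of any control other than $\bar u$. Apart from textbook analysis, it uses only a regularity theorem for harmonic functions and the usual interpolation and inverse inequalities.

The resulting Theorem 4.4 covers every discrete local solution in a fixed $L^2$ neighborhood of $\bar u$. It requires neither a convex domain nor Lipschitz second derivatives. One hypothesis of the preprint [7] does have to be corrected. There the derivative of the boundary integrand with respect to the state is only required to lie in $L^p(\Gamma)$ for some $p>1$, although the proof needs it in $L^2(\Gamma)$. We assume the latter, and show in §5 that the estimate is false for every $p<2$.

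We now indicate the related work and the ideas borrowed from it. Distributed semilinear problems were treated by Arada, Casas and Tröltzsch [1]. For Neumann problems, Casas and Mateos [6] studied other control discretizations, and Pfefferer and Krumbiegel [16] studied postprocessing, also in nonconvex polygons. The most economical earlier route known to us is the abstract theorem of Casas and Tröltzsch [9], which already avoids the weighted interpolant. To apply it, one still has to establish the second order differentiability properties of $J$, estimate $J_h'-J'$ through the nonlinear state and adjoint equations, and obtain convergence before the rate. None of these steps occurs below.

Passing from normalized differences to a critical direction is a classical device [2], used for error estimates in [6, 8, 9]. Comparison with the $L^2$ projection goes back to Falk [11]. Our fixed point treatment of the discrete state is in the spirit of Brezzi, Rappaz and Raviart [4]. Joint growth of the first and second variations, which is visible in (4.11), serves as a hypothesis in Jork's analysis of affine problems [14]. Our contribution is to apply the compactness argument directly to $J_h'$ on the annulus, with the exact adjoint state held fixed.

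## 2. The Control Problem

Let $\Omega\subset\mathbb R^2$ be a bounded connected polygon with Lipschitz boundary $\Gamma$, and let $\alpha<\beta$ be real numbers. The problem is
$$\text{(P)}\quad\begin{cases}\displaystyle \min J(u)=\int_\Omega L(x,y_u)\,dx+\int_\Gamma l(x,y_u,u)\,d\sigma,\\[2mm] u\in U^{ad}=\{u\in L^\infty(\Gamma):\alpha\le u\le\beta\ \text{a.e.}\},\end{cases}$$
where the state $y_u\in H^1(\Omega)\cap L^\infty(\Omega)$ solves
$$-\Delta y=a_0(x,y)\ \text{ in }\Omega,\qquad \partial_\nu y=b_0(x,y)+u\ \text{ on }\Gamma .\tag{2.1}$$
Here and in the discrete problem, a control without a state is regarded as infeasible.

It is convenient to treat domain and boundary terms together. Let $\mu=dx+d\sigma$ on $\bar\Omega$, and let $H=L^2(\mu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The norm of $L^\infty(\mu)$ is $\|\cdot\|_\infty$. A function in $H^1(\Omega)$, together with its trace, defines an element of $H$, and this embedding is compact. Functions on $\Gamma$ are extended by zero, so $\|u\|=\|u\|_{L^2(\Gamma)}$ for controls. Put
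$$(f,\ell)=(a_0,L)\ \text{ in }\Omega,\qquad (f,\ell)=(b_0,l)\ \text{ on }\Gamma .$$
We usually omit the argument $x$. Subscripts $y,u$ denote partial derivatives, and $D$ is the derivative with respect to $(y,u)$. With $a(y,z)=\int_\Omega\nabla y\cdot\nabla z\,dx$, equation (2.1) means
$$a(y,z)=\langle f(y)+u,z\rangle\qquad\forall z\in H^1(\Omega).$$

The following assumptions are in force in §§2–4.

**(A1)** The functions $f$ and $\ell$ are measurable in $x$ and $C^2$ in the other variables, with $\ell(\cdot,0,0)\in L^1(\mu)$ and $f(\cdot,0),\,\ell_y(\cdot,0,0)\in H$. For each $M$ there is $C_M$ such that $|f_y|+|f_{yy}|+|D^2\ell|\le C_M$ for a.e. $x$ and all $|y|,|u|\le M$.

**(A2)** We have $l_{uu}\ge m>0$, and $|l_u(x_2,y,u)-l_u(x_1,y,u)|\le C_M|x_2-x_1|$ for a.e. $x_1,x_2\in\Gamma$ and all $|y|,|u|\le M$.

**(A3)** We have $f_y\le0$, and $f_y<0$ on $E\times\mathbb R$ for some set $E$ with $\mu(E)>0$.

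In particular, $f(y)$, $\ell_y(y,u)$ and $\ell_u(y,u)$ belong to $H$ whenever $y$ and $u$ are bounded.

**Remark 2.1.** These assumptions follow from (A1)–(A5) of [7], except for the condition $l_y(\cdot,0,0)\in L^2(\Gamma)$ discussed in §1. The proof in [7] uses that the adjoint state lies in $H^2(\Omega)$. By the adjoint boundary condition, this forces $l_y(\cdot,\bar y,\bar u)\in L^2(\Gamma)$, and hence $l_y(\cdot,0,0)\in L^2(\Gamma)$. So we cover every case to which that proof applies.

We use the following classical fact about bounded Lipschitz domains. See Jerison and Kenig [12, 13], and also [15, Theorem 4.24] for the assertion on the trace.

**(R)** *If $w\in H^1(\Omega)$ is harmonic and its weak normal derivative belongs to $L^2(\Gamma)$, then $w\in H^{3/2}(\Omega)$ and $w|_\Gamma\in H^1(\Gamma)$.*

**Lemma 2.2.** *Let $0\le c\in L^\infty(\mu)$ with $c\neq0$, and put $B(y,z)=a(y,z)+\langle cy,z\rangle$. The equation*
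$$B(Sg,z)=\langle g,z\rangle\qquad\forall z\in H^1(\Omega)\tag{2.2}$$
*defines a compact self-adjoint operator $S$ on $H$. It is bounded from $H$ into $H^{3/2}(\Omega)\subset C(\bar\Omega)$, and $(Sg)|_\Gamma\in H^1(\Gamma)$ for every $g\in H$.*

*Proof.* The form $B$ is symmetric, and it is coercive on $H^1(\Omega)$ by the generalized Poincaré inequality. This gives the first assertion. The function $z=Sg$ has $\Delta z\in L^2(\Omega)$ and $\partial_\nu z\in L^2(\Gamma)$. Let $z_0\in H^2(\Omega)$ be the Newtonian potential with $\Delta z_0=\Delta z$ in $\Omega$. Then $z_0|_\Gamma\in H^1(\Gamma)$ and $\partial_\nu z_0\in L^2(\Gamma)$, so (R), applied to $z-z_0$, gives the regularity of $z$. Boundedness follows from the closed graph theorem. ∎

## 3. The Optimality Conditions

Fix $\bar u\in U^{ad}$ with state $\bar y$. From now on $B$ and $S$ correspond to $c=-f_y(\bar y)$. Set $N(x,y)=f(x,y)+c(x)y$. Then $N_y(\bar y)=0$, and therefore
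$$|N_y(y)|\le C|y-\bar y|,\qquad |N(y)-N(\bar y)|\le C|y-\bar y|^2\qquad\text{if }|y-\bar y|\le1.\tag{3.1}$$
The state and the adjoint state are
$$\bar y=S\bar g\quad\text{with }\ \bar g=N(\bar y)+\bar u,\qquad\qquad \bar\varphi=S\ell_y(\bar y,\bar u).$$
By Lemma 2.2, both are bounded and have traces in $H^1(\Gamma)$. Define
$$\bar d=\bar\varphi|_\Gamma+l_u(\bar y,\bar u),\qquad \mathcal H(x,y,u)=\ell(x,y,u)+\bar\varphi(x)N(x,y),\qquad A=D^2\mathcal H(\bar y,\bar u),$$
and, for $v\in L^2(\Gamma)$,
$$Q(v)=\int A\xi\cdot\xi\,d\mu,\qquad\text{where }\xi=(Sv,v).$$
Since $N_{yy}=f_{yy}$, the expressions $\langle\bar d,v\rangle$ and $Q(v)$ are exactly those denoted by $J'(\bar u)v$ and $J''(\bar u)v^2$ in [7, (2.5)–(2.6)]. We shall not need the fact that they are derivatives.

The first order condition is $\langle\bar d,u-\bar u\rangle\ge0$ for all $u\in U^{ad}$, or equivalently
$$\bar d(x)\,(s-\bar u(x))\ge0\qquad\text{for a.e. }x\in\Gamma\text{ and all }s\in[\alpha,\beta].\tag{3.2}$$
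The critical cone $C_{\bar u}$ consists of those $v\in L^2(\Gamma)$ that vanish where $\bar d\ne0$ and satisfy
$$v\ge0\ \text{ where }\bar u=\alpha,\qquad v\le0\ \text{ where }\bar u=\beta .\tag{3.3}$$
Conditions (3.2) and (3.3) imply $\bar dv\ge0$ a.e. Hence a function satisfying (3.3) is critical as soon as $\langle\bar d,v\rangle=0$. The second order condition is
$$Q(v)>0\qquad\forall v\in C_{\bar u}\setminus\{0\}.\tag{3.4}$$
Together, (3.2) and (3.4) are the second order sufficient conditions of [7]. We assume them until the end of §4.

The only regularity of $\bar u$ that we need is a bound on its oscillation.

**Lemma 3.1.** *There is $\omega\in L^2(\Gamma)$ such that, for every segment $e\subset\Gamma$ and a.e. $x_1,x_2\in e$,*
$$|\bar u(x_2)-\bar u(x_1)|+|\bar d(x_2)-\bar d(x_1)|\le\int_e\omega\,d\sigma .$$

*Proof.* Write $\delta w=w(x_2)-w(x_1)$. By (A1), (A2) and the mean value theorem, there is $\kappa\ge m$ with
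$$|\delta\bar d-\kappa\,\delta\bar u|\le|\delta\bar\varphi|+C|\delta\bar y|+C|x_2-x_1| .$$
Using (3.2) at $x_1$ and at $x_2$ gives $\delta\bar d\,\delta\bar u\le0$. So the left side equals $|\delta\bar d|+\kappa|\delta\bar u|$. Take $\omega=C(1+|\partial_\tau\bar y|+|\partial_\tau\bar\varphi|)$, where $\partial_\tau$ is the tangential derivative. ∎

## 4. Finite Element Approximation of (P)

Let $\{\mathcal T_h\}$ be a shape regular, quasi-uniform family of triangulations of $\bar\Omega$, as in [7]. Let $Y_h$ be the space of continuous piecewise linear functions, and $U_h$ the space of functions on $\Gamma$ that are constant on each boundary edge. The discrete state $y_h(u)\in Y_h$ is defined by
$$a(y_h(u),z)=\langle f(y_h(u))+u,z\rangle\qquad\forall z\in Y_h,\tag{4.1}$$
and the discrete problem is
$$(\mathrm P_h)\qquad \min J_h(u)=\int\ell(y_h(u),u)\,d\mu,\qquad u\in U_h^{ad}=U_h\cap U^{ad}.$$
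All constants below are independent of $h$.

The orthogonal projection $\Pi_h:L^2(\Gamma)\to U_h$ takes the mean on each edge, so $\Pi_h\bar u\in U_h^{ad}$. By Lemma 3.1, on each boundary edge $e$,
$$|\bar u-\Pi_h\bar u|+|\bar d-\Pi_h\bar d|\le h^{1/2}\|\omega\|_{L^2(e)}.$$
We square, integrate and sum over the edges. Since $\langle\bar d,\bar u-\Pi_h\bar u\rangle=\langle\bar d-\Pi_h\bar d,\bar u-\Pi_h\bar u\rangle$, we obtain
$$\|\bar u-\Pi_h\bar u\|\le Ch,\qquad\|\bar u-\Pi_h\bar u\|_\infty\le Ch^{1/2},\qquad|\langle\bar d,\bar u-\Pi_h\bar u\rangle|\le Ch^2.\tag{4.2}$$

### 4.1. Convergence of the Discrete States

We recall the standard bound for the nodal interpolant $I_h$ and the inverse inequality [3, 10]. For $z\in H^{3/2}(\Omega)$ and $z_h\in Y_h$,
$$\|z-I_hz\|_{H^1(\Omega)}+\|z-I_hz\|_\infty\le Ch^{1/2}\|z\|_{H^{3/2}(\Omega)},\tag{4.3}$$
$$\|z_h\|_\infty\le Ch^{-1/4}\|z_h\|_{L^8(\Omega)}\le Ch^{-1/4}\|z_h\|_{H^1(\Omega)}.\tag{4.4}$$
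Let $S_hg\in Y_h$ be the Galerkin solution of the linear problem (2.2).

**Lemma 4.1.** *For every $g\in H$,*
$$\|(S-S_h)g\|\le Ch\|g\|,\qquad\|(S-S_h)g\|_\infty\le Ch^{1/4}\|g\| .$$
*In particular, $\|S_hg\|_\infty\le C\|g\|$.*

*Proof.* Céa's lemma, Lemma 2.2 and (4.3) give $\|(S-S_h)g\|_{H^1(\Omega)}\le Ch^{1/2}\|g\|$. By Galerkin orthogonality, for all $g'\in H$,
$$\langle g',(S-S_h)g\rangle=B\big((S-S_h)g',(S-S_h)g\big)\le Ch\|g'\|\,\|g\| .$$
This proves the first bound. For the second, apply (4.3) to $Sg$ and (4.4) to $I_hSg-S_hg$, whose $H^1$ norm is at most $Ch^{1/2}\|g\|$. ∎

Equation (4.1) is the fixed point equation $y=T(y):=S_h(N(y)+u)$, and
$$T(y)-\bar y=(S_h-S)\bar g+S_h\big(u-\bar u+N(y)-N(\bar y)\big).\tag{4.5}$$

**Lemma 4.2.** *There is $\varepsilon_0>0$ such that (4.1) has exactly one solution whenever $h<\varepsilon_0$, $u\in L^2(\Gamma)$ and $\|u-\bar u\|<\varepsilon_0$. It satisfies*
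$$\|y_h(u)-\bar y\|_\infty\le C\big(h^{1/4}+\|u-\bar u\|\big).$$
*On this ball the map $u\mapsto y_h(u)$ is $C^1$, and $\zeta=y_h'(u)v$ satisfies*
$$\zeta=S_h\big(v+N_y(y_h(u))\,\zeta\big).\tag{4.6}$$

*Proof.* By (4.5), (3.1) and Lemma 4.1,
$$\|T(y)-\bar y\|_\infty\le C_0\big(h^{1/4}+\|u-\bar u\|+\|y-\bar y\|_\infty^2\big)\qquad\text{if }\|y-\bar y\|_\infty\le1 .$$
Put $\rho=2C_0(h^{1/4}+\|u-\bar u\|)$, and choose $\varepsilon_0$ so small that $\rho\le\min\{1,1/(2C_0)\}$. The compact convex set $\{y\in Y_h:\|y-\bar y\|_\infty\le\rho\}$ contains $T(\bar y)$, and $T$ maps it continuously into itself. Brouwer's theorem provides a solution in this set.

By (A3), the Jacobian $a(\cdot,\cdot)-\langle f_y(y)\,\cdot,\cdot\rangle$ of the finite system (4.1) is positive definite at every $y\in Y_h$. Hence the solution is unique and, by the implicit function theorem, is a $C^1$ function of $u$. Differentiating the fixed point equation gives (4.6). ∎

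### 4.2. The Error Estimate

For small $\varepsilon>0$ and $h\le\varepsilon^2$, Lemma 4.2 and (4.2) show that $J_h$ is defined and $C^1$ on a neighborhood in $U_h$ of the set
$$K_{h,\varepsilon}=\{u\in U_h^{ad}:\|u-\Pi_h\bar u\|\le\varepsilon\}.$$

**Lemma 4.3.** *For every sufficiently small $\varepsilon>0$ and every $h\le\varepsilon^2$,*
$$u\in K_{h,\varepsilon},\quad J_h'(u)(u-\Pi_h\bar u)\le0\qquad\Longrightarrow\qquad\|u-\Pi_h\bar u\|<h/\varepsilon .$$

*Proof.* Suppose that this fails along a sequence $\varepsilon_k\to0$. Then there are mesh sizes $h=h_k$ and controls $u_k\in U_h^{ad}$ such that
$$t_k:=\|u_k-\Pi_h\bar u\|\to0,\qquad h/t_k\to0,\qquad J_h'(u_k)(u_k-\Pi_h\bar u)\le0 .$$
Put $y_k=y_h(u_k)$ and
$$v_k=\frac{u_k-\Pi_h\bar u}{t_k},\qquad w_k=\frac{u_k-\bar u}{t_k},\qquad\zeta_k=y_h'(u_k)v_k,\qquad z_k=\frac{y_k-\bar y}{t_k}.$$
Then $\|v_k\|=1$. Moreover $\|w_k-v_k\|\to0$ by (4.2), and $\|y_k-\bar y\|_\infty\to0$ by Lemma 4.2. After passing to a subsequence, $u_k\to\bar u$ a.e., and $v_k$ and $w_k$ converge weakly in $L^2(\Gamma)$ to some $v$. Every $w_k$ satisfies (3.3), hence so does $v$.

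*Step 1: the states.* By (4.6) and (4.5),
$$\zeta_k=S_h\big(v_k+N_y(y_k)\zeta_k\big),\qquad z_k=S_h\Big(w_k+\frac{N(y_k)-N(\bar y)}{t_k}\Big)+\frac{(S_h-S)\bar g}{t_k}.\tag{4.7}$$
By (3.1), the terms containing $N$ have norms $o(1)\|\zeta_k\|$ and $o(1)\|z_k\|$. The last term is $O(h/t_k)$ by Lemma 4.1. Thus $\zeta_k$ and $z_k$ are bounded in $H$, and all three terms tend to zero. Since $S_h\to S$ in operator norm and $S$ is compact,
$$\zeta_k\to Sv\quad\text{and}\quad z_k\to Sv\qquad\text{strongly in }H.\tag{4.8}$$

*Step 2: the derivative.* The chain rule gives
$$J_h'(u_k)v_k=\langle\ell_y(y_k,u_k),\zeta_k\rangle+\langle\ell_u(y_k,u_k),v_k\rangle .$$
Replacing $S_h$ by $S$ in the first equation of (4.7) costs $O(h)$ in $H$. As $S$ is self-adjoint and $\bar\varphi=S\ell_y(\bar y,\bar u)$, it follows that
$$\langle\ell_y(\bar y,\bar u),\zeta_k\rangle=\langle\bar\varphi,v_k+N_y(y_k)\zeta_k\rangle+O(h).$$
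Combining these two identities and recalling that $N_y(\bar y)=0$, we get
$$0\ge J_h'(u_k)v_k=\langle\bar d,v_k\rangle+\int\big[D\mathcal H(y_k,u_k)-D\mathcal H(\bar y,\bar u)\big]\cdot(\zeta_k,v_k)\,d\mu+O(h).\tag{4.9}$$
The bracket equals $t_kA_k(z_k,w_k)$, where the symmetric matrices
$$A_k=\int_0^1D^2\mathcal H\big(\bar y+s(y_k-\bar y),\,\bar u+s(u_k-\bar u)\big)\,ds$$
are uniformly bounded and converge to $A$ $\mu$-a.e. Also $\langle\bar d,v_k\rangle=\langle\bar d,w_k\rangle+O(h^2/t_k)$ by (4.2). Dividing (4.9) by $t_k$ therefore yields
$$\frac{\langle\bar d,w_k\rangle}{t_k}+\int A_k(z_k,w_k)\cdot(\zeta_k,v_k)\,d\mu\le o(1).\tag{4.10}$$

*Step 3: the limit.* Put $\xi=(Sv,v)$ and $\eta_k=(0,v_k-v)$. By (4.8), both pairs in (4.10) equal $\xi+\eta_k+o(1)$ in $H\times H$. So the integral is
$$\int\big(A_k\xi\cdot\xi+2A_k\xi\cdot\eta_k+A_k\eta_k\cdot\eta_k\big)\,d\mu+o(1).$$
Here $A_k\xi\to A\xi$ strongly by dominated convergence, $\eta_k\to0$ weakly, and $A_k\eta_k\cdot\eta_k\ge m(v_k-v)^2$ by (A2). Hence
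$$\frac{\langle\bar d,w_k\rangle}{t_k}+Q(v)+m\|v_k-v\|^2\le o(1).\tag{4.11}$$

The first term is nonnegative by (3.2), and it is bounded above by (4.11). Thus $\langle\bar d,v\rangle=\lim\langle\bar d,w_k\rangle=0$, so $v\in C_{\bar u}$. Inequality (4.11) also gives $Q(v)\le0$, whence $v=0$ by (3.4). But then (4.11) implies $m=m\|v_k\|^2\le o(1)$, a contradiction. ∎

The main result follows at once.

**Theorem 4.4.** *Assume (A1)–(A3), let the meshes be shape regular and quasi-uniform, and let $\bar u$ satisfy the second order sufficient conditions (3.2) and (3.4). There are $r,h_0,C>0$ such that, for every $h<h_0$:*

1. *Problem $(\mathrm P_h)$ has a local solution $\bar u_h$ with $\|\bar u_h-\bar u\|_{L^2(\Gamma)}\le r$.*
2. *Every such local solution satisfies*
$$\|\bar u-\bar u_h\|_{L^2(\Gamma)}\le Ch,\qquad\|\bar u-\bar u_h\|_{L^\infty(\Gamma)}\le Ch^{1/2}.\tag{4.12}$$

*Proof.* Fix $\varepsilon$ as in Lemma 4.3, put $r=\varepsilon/2$, and let $h<\varepsilon^2$. The set $K_{h,\varepsilon}$ is compact and convex, and it contains $\Pi_h\bar u$. Every local minimizer $\bar u_h$ of $J_h$ on this set therefore satisfies $J_h'(\bar u_h)(\bar u_h-\Pi_h\bar u)\le0$. By Lemma 4.3,
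$$\|\bar u_h-\Pi_h\bar u\|<h/\varepsilon<\varepsilon .\tag{4.13}$$
Together with (4.2) and the inverse inequality $\|u\|_\infty\le Ch^{-1/2}\|u\|$ on $U_h$, this gives (4.12).

Apply this first to a global minimizer of $J_h$ on $K_{h,\varepsilon}$. By (4.13) the ball constraint is inactive, so this minimizer is a local solution of $(\mathrm P_h)$. By (4.12) it lies within $r$ of $\bar u$ for small $h$.

Conversely, for small $h$, (4.2) shows that every local solution of $(\mathrm P_h)$ within $r$ of $\bar u$ belongs to $K_{h,\varepsilon}$. It is a local minimizer there, so it satisfies (4.12). ∎

In particular, (4.12) holds for every family of discrete local solutions that converges to $\bar u$, uniformly or merely in $L^2(\Gamma)$. Mesh sizes bounded away from zero are absorbed in the constant, because $U^{ad}$ is bounded. This is Theorem 4.9 of [7], with the exponent corrected as in Remark 2.1.

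## 5. An Example with Known Solution

We show that the condition $l_y(\cdot,0,0)\in L^2(\Gamma)$ cannot be replaced by $l_y(\cdot,0,0)\in L^p(\Gamma)$ for any $p\in(1,2)$.

Let $\Omega=(0,1)^2$, choose $\gamma$ with $1-1/p<\gamma<1/2$, and put
$$\phi(x)=\operatorname{Re}\,(x_1+ix_2)^\gamma,\qquad q=\partial_\nu\phi+\phi\quad\text{on }\Gamma .$$
The function $\phi$ is harmonic, with $|\phi|<2$ and $|\nabla\phi|=\gamma|x|^{\gamma-1}$. Hence $\phi\in H^1(\Omega)$ and $q\in L^p(\Gamma)$. Take
$$a_0=0,\qquad b_0=-y,\qquad L=0,\qquad l=\tfrac12u^2-q(x)y,\qquad[\alpha,\beta]=[-2,2].$$
These data satisfy (A1)–(A5) of [7], with exponent $p$ in (A2).

Green's formula holds for $\phi$, since its flux through an arc of radius $\rho$ about the origin is $O(\rho^\gamma)$. Together with the state equation, it gives
$$\int_\Gamma q\,y_u\,d\sigma=a(\phi,y_u)+\int_\Gamma\phi\,y_u\,d\sigma=\int_\Gamma\phi\,u\,d\sigma .$$
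Thus $J(u)=\frac12\|u-\phi\|^2_{L^2(\Gamma)}+\text{const}$. The solution is $\bar u=\phi|_\Gamma$, and $J''(\bar u)v^2=\|v\|_{L^2(\Gamma)}^2$, so the second order sufficient conditions hold.

On the bottom side, $\bar u=x_1^\gamma$. The mesh edge $[0,\eta]\times\{0\}$ at the origin has length $\eta\ge c_1h$. Therefore every $u_h\in U_h$ satisfies
$$\|\bar u-u_h\|^2_{L^2(\Gamma)}\ge\min_{s\in\mathbb R}\int_0^\eta(t^\gamma-s)^2\,dt=\eta^{2\gamma+1}\min_{s\in\mathbb R}\int_0^1(t^\gamma-s)^2\,dt\ge c_2h^{2\gamma+1},$$
with $c_2>0$. Since $2\gamma+1<2$, no piecewise constant controls on these meshes approximate $\bar u$ with order $h$.
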